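# SCALCG with Periodic Restarts: Nonconvergence on Convex Functions and the Exact Order of the Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

The scaled conjugate gradient algorithm SCALCG builds its direction from two BFGS updates of a scaled identity matrix. A restart rule decides when the first update is renewed. We ask whether Powell's restart test can be replaced by the classical restart every $n$ iterations, and show that for $n\ge3$ it cannot. For every period $p$ with $3\le p\le n$ there is a convex function on $R^n$, with Lipschitz continuous gradient and bounded level sets, on which the gradients stay bounded away from zero. This happens with exact line searches, for both the spectral and the anticipative scaling. On the same class of functions the algorithm converges under the Wolfe conditions if $p\le2$, if Powell's test is used, or if Shanno's scaling is used. For strongly convex functions with condition number $\kappa$, fixed $p\ge3$ and $n\ge\max\{p,13\}$, the worst asymptotic convergence factor with either SCALCG scaling is $1-\Theta(\kappa^{-2})$, provided the first Wolfe constant is at most $1/2$. Powell's test or Shanno's scaling improves it to $1-\Omega(1/(\kappa\log\kappa))$.

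Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization - *Unconstrained optimization, gradient methods*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Conjugate gradient method, Beale restart, spectral scaling, counterexample, worst-case complexity

## 1. INTRODUCTION

Andrei [1] proposed SCALCG for the problem

$$\min f(x),\qquad x\in R^n. \tag{1}$$

The algorithm uses the double update of Shanno [14], a quasi-Newton form of Beale's restart [4]. It departs from Shanno's method, implemented in CONMIN, in the scaling of the identity matrix. Three restart rules are mentioned in [1]: the standard restart every $n$ iterations, Powell's test [11], and an angle test. The code uses the tests. The convergence theorem of [1], whose proof was repaired by Babaie-Kafaki [3], concerns strongly convex functions and the single update. For convex functions and for the restarted algorithm, convergence is inferred in [1] from the closeness of the method to Shanno's [15].

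This raises a question. Is the restart test only a device for efficiency, or does the new scaling make it necessary? We show that it cannot be replaced by a periodic restart. With a period $3\le p\le n$ the algorithm can fail on a convex function with Lipschitz continuous gradient and bounded level sets (Theorem 3). On strongly convex functions in dimension at least $\max\{p,13\}$, the worst case requires order $\kappa^2$ iterations per digit (Theorems 2 and 4), whereas steepest descent requires order $\kappa$. Both effects disappear, up to a factor $\log\kappa$, when either Powell's test or Shanno's scaling is restored (Theorems 1 and 2).

Failures of conjugate gradient and BFGS methods were constructed by Powell [12], Dai and Yuan [6], Dai [5], Mascarenhas [9] and Diao [8]. The example in [6] concerns the Beale-Powell algorithm. These examples are nonconvex. Ours are convex, and each line search has a unique minimizer. For strongly convex functions, Das Gupta, Freund, Sun and Taylor [7] prove an upper bound of order $\kappa^2$ for the Polak-Ribière method, with examples on which it does no better than steepest descent. Theorem 4 gives a conjugate gradient method that is slower than steepest descent by a factor of order $\kappa$. As in [5,9,12], we prescribe the iterates first and find the function afterwards. For the second step we use convex interpolation [2,16].

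Section 2 defines the method and Section 3 contains the convergence analysis. Section 4 describes the iteration under exact line searches. Sections 5 and 6 give the two examples.

## 2. THE METHOD

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and assume that no $g_k$ vanishes. The iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-H_kg_k\quad(k\ge1).$$

Let $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $b_k=y_k^Ts_k$ and $V_k=I-y_ks_k^T/b_k$. The BFGS update is

$$U_k(H)=V_k^THV_k+s_ks_k^T/b_k.$$

Certain indices, including $0$, are *restart indices*. If $r$ is a restart index, and if $k>r$ precedes the next one, then

$$H_{r+1}=U_r(\theta_{r+1}I),\qquad H_{k+1}=U_k(H_{r+1}). \tag{2}$$

These are formulas (22)-(24) of [1]. The step-by-step listing in [1] stores its pair one iteration later; we follow the formulas. Put

$$\delta_k=-g_k^Ts_k,\quad u_k=\frac{s_k}{\delta_k},\quad \ell_k=\|u_k\|,\quad q_k=\frac{\|s_k\|^2}{b_k},\quad D_{ij}=f_i-f_j-g_j^T(x_i-x_j).$$

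With $0<\sigma_1\le\sigma_2<1$, the Wolfe conditions read

$$f_k-f_{k+1}\ge\sigma_1\delta_k,\qquad b_k\ge(1-\sigma_2)\delta_k. \tag{3}$$

The *spectral*, *anticipative* and *Shanno* scalings are, respectively,

$$\theta_{r+1}=\frac{\|s_r\|^2}{b_r},\qquad \theta_{r+1}=\frac{\|s_r\|^2}{2D_{r+1,r}},\qquad \theta_{r+1}=\frac{b_r}{\|y_r\|^2}. \tag{4}$$

For a *periodic restart* with period $p$, the restart indices are $0,p,2p,\dots$ Powell's test and the angle test make $r$ a restart index when, respectively,

$$|g_{r+1}^Tg_r|\ge0.2\|g_{r+1}\|^2,\qquad d_r^Tg_{r+1}>-10^{-3}\|d_r\|\,\|g_{r+1}\|. \tag{5}$$

We shall need one form of the single update. Let $w_k=(\delta_k/b_k)y_k$, $\tau_k=1-\delta_k/b_k$ and $\hat g_k=g_k+w_k=V_kg_{k+1}$. Then $w_k^Tu_k=1$ and $\hat g_k^Tu_k=0$. The direction $d=-U_k(\theta I)g_{k+1}$ satisfies

$$d=-\theta\hat g_k+\theta(w_k^T\hat g_k)u_k-\tau_k\delta_ku_k,\qquad -g_{k+1}^Td\ge\theta\|\hat g_k\|^2. \tag{6}$$

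Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p,\sigma_1,\sigma_2$ and may change from line to line. In a hypothesis, $c$ is understood to be sufficiently small.

## 3. CONVERGENCE ANALYSIS FOR CONVEX FUNCTIONS

In this section $f$ is convex, $\nabla f$ is $L$-Lipschitz on $R^n$, the steps satisfy (3), and any one of the scalings (4) is used. Dividing $f$ by $L$, we take $L=1$. The standard inequalities for such functions, with (3), give

$$\|y_k\|^2\le2D_{k+1,k}\le\min\{2\delta_k,\|s_k\|^2\},\qquad \|y_k\|^2\le b_k\le\|s_k\|^2.$$

Hence $\theta_{r+1}\ge1$ and

$$1\le q_k\le C\delta_k\ell_k^2,\qquad |\tau_k|\le C,\qquad \|w_k\|^2\le C\delta_k. \tag{7}$$

For a restart index $r$, put $\Gamma_r=1+\theta_{r+1}\|y_r\|^2/b_r$. Then $\Gamma_r\le2q_r$ for all three scalings, and $\Gamma_r=2$ for Shanno's. Let $B_k=H_k^{-1}$, and let $P$ be the orthogonal projection onto $s_r^\perp$. With $r,k$ as in (2),

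$$B_{r+1}=\frac{P}{\theta_{r+1}}+\frac{y_ry_r^T}{b_r}\preceq2I,\qquad B_{k+1}\preceq B_{r+1}+\frac{y_ky_k^T}{b_k}\preceq3I. \tag{8}$$

Since $\|V_k\|^2\le\|y_k\|^2q_k/b_k$, we also have

$$\|H_{r+1}\|\le\Gamma_rq_r,\qquad \ell_k^2\le\frac{\|H_k\|}{g_k^TH_kg_k}\le\frac{3\|H_k\|}{\|g_k\|^2}. \tag{9}$$

The first lemma is a version of Powell's observation [11] that the Polak-Ribière direction recovers after a poor step. The second uses a determinant argument in the manner of [10].

**Lemma 1.** *If $r$ is a restart index and $\delta_r\le c\|g_r\|^2$, then*

$$g_{r+1}^TH_{r+1}g_{r+1}\ge\tfrac14\theta_{r+1}\|g_r\|^2,\qquad \ell_{r+1}^2\le C\delta_r\ell_r^2/\|g_r\|^2.$$

*Proof:* By (7), $\|\hat g_r\|\ge\|g_r\|/2$, so (6) gives the first inequality. Using $\theta_{r+1}\ge1$, it also gives

$$\ell_{r+1}\le\frac{2}{\|g_r\|}+\frac{C\sqrt{\delta_r}\,\ell_r}{\|g_r\|}+\frac{C\delta_r\ell_r}{\|g_r\|^2}.$$

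By (7) and the hypothesis, each term is at most $C\sqrt{\delta_r}\,\ell_r/\|g_r\|$. ■

**Lemma 2.** *If in addition $r+1$ is not a restart index, then*

$$\ell_{r+2}^2\le\frac{C\|s_r\|^2\delta_{r+1}}{\|g_r\|^2\|g_{r+2}\|^2}\,\ell_r^2.$$

*Proof:* Write $\theta=\theta_{r+1}$. The determinant formula for the BFGS update and Lemma 1 give

$$\det B_{r+2}=\frac{\theta^{1-n}}{q_r}\cdot\frac{b_{r+1}\,g_{r+1}^TH_{r+1}g_{r+1}}{\delta_{r+1}^2}\ge\frac{c\,\theta^{2-n}\|g_r\|^2}{q_r\delta_{r+1}}.$$

By (8), the largest eigenvalue of $B_{r+2}$ is at most $3$, the second is at most $\Gamma_r/\theta$, and the others are at most $1/\theta$. Therefore $\|H_{r+2}\|\le C\Gamma_rq_r\delta_{r+1}/\|g_r\|^2$. Now use $\Gamma_rq_r\le2q_r^2\le C\|s_r\|^2\ell_r^2$ and (9). ■

**Lemma 3.** *Let the restart have period $p$, let $r$ be a restart index, and let $\Delta=\delta_r+\dots+\delta_{r+p-1}$. If $\Gamma_r\Delta\le c\|g_r\|^2$, then*

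$$\ell_{r+p}^2\le C\,\Gamma_rq_r/\|g_r\|^2.$$

*Proof:* Write $H=H_{r+1}$, $\theta=\theta_{r+1}$ and $N(z)=\min_a\|H^{1/2}(z+as_r)\|$. By the Schur complement formula, $N^2$ is the quadratic form of the inverse of $PB_{r+1}P$ on $s_r^\perp$, evaluated at $Pz$. Thus (8) gives

$$(\theta/\Gamma_r)\|Pz\|^2\le N(z)^2\le\theta\|Pz\|^2,\qquad \theta/\Gamma_r\ge1/2.$$

By (7), $\|Pg_r\|^2=\|g_r\|^2-\ell_r^{-2}\ge\|g_r\|^2/2$. With $N_0=N(g_r)$ it follows that

$$N_0^2\ge\|g_r\|^2/4,\qquad N(g_j-g_r)^2\le4pN_0^2\,\Gamma_r\Delta/\|g_r\|^2\quad(r\le j\le r+p).$$

Change variables by $x=N_0H^{1/2}\bar x$, divide $f$ by $N_0^2$, and drop the bars. Now $d_{r+1}=-g_{r+1}$, and the later directions of the period are given by (6) with $\theta=1$. The gradients lie within $\eta$ of a line whose nearest point $v$ to the origin has norm one, and $\delta_j\le\eta$ throughout the period. Here $\eta$ is as small as we please when $c$ is small. The $\hat g_j$ lie within $C\eta$ of the same line, so $\|g_j\|,\|\hat g_j\|\ge1/2$. By (9), it suffices to prove $\|u_{r+p}\|\le C$ in the new variables.

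Suppose that $r<j<r+p$ and $\|u_j\|\le C$. Then $\|w_j\|\ge c$, and $w_j$ is within $C\eta$ of a vector parallel to the line. So for some $\lambda$,

$$v=\hat g_j+\lambda w_j+z,\qquad \|z\|\le C\eta(1+|\lambda|).$$

Taking the scalar product with $u_j$ gives $\lambda=v^Tu_j-z^Tu_j$. For small $\eta$ this implies

$$|\lambda|\le C,\qquad \|z\|\le C\eta,\qquad |\lambda-v^Tu_j|\le C\eta\|u_j\|. \tag{10}$$

We prove by induction on $j$, with constants that may grow with $j$, that

$$\|u_j\|\le C,\qquad \|w_j\|\,\|u_j\|\le C\|\hat g_j\|. \tag{11}$$

For $j=r+1$ this follows from $\|u_j\|=1/\|g_j\|\le2$ and $w_j=\hat g_j-g_j$. Assume (11) for $j$. By (6), $\|d_{j+1}\|\le C\|\hat g_j\|^2$ and $\|u_{j+1}\|\le C$. Also $\hat g_j^Td_{j+1}=-\|\hat g_j\|^2$ and $w_j^Td_{j+1}=-\tau_j\delta_j$. Hence (10) gives

$$-v^Td_{j+1}\ge\|\hat g_j\|^2/2\ge c\|d_{j+1}\|.$$

If $j+1<r+p$, apply (10) at the index $j+1$. It yields $|\lambda|\ge c\|u_{j+1}\|$, so

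$$\|w_{j+1}\|\,\|u_{j+1}\|\le C\|\lambda w_{j+1}\|\le C\|\hat g_{j+1}\|.$$

This is (11) for $j+1$. The last step of the induction gives $\|u_{r+p}\|\le C$. ■

**Theorem 1.** *Let $f$ be convex, with Lipschitz continuous gradient and bounded level sets. Let the steps satisfy (3), and let the scaling be one of (4). Then $f_k\to\min f$ and $g_k\to0$ in each of the following cases:*

*(a) one of the tests (5) is used, with or without further restarts;*

*(b) the restart is periodic with $p\le2$;*

*(c) the restart is periodic with any $p$, and the scaling is Shanno's.*

*Proof:* In case (a), every index $k$ that is not a restart index satisfies

$$\delta_k\ge c\|g_k\|^2. \tag{12}$$

Indeed, for Powell's test $2\delta_k\ge\|y_k\|^2\ge\|g_k\|^2$. For the angle test, $1\ge-g_{k+1}^Tu_k\ge10^{-3}\ell_k\|g_{k+1}\|$. Then (7) gives $\delta_k\ge c\|g_{k+1}\|^2$, and (12) follows from $\|g_k\|^2\le2\|g_{k+1}\|^2+4\delta_k$.

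Suppose that $f_k\not\to\min f$. Convexity and boundedness of the level set give $\inf\|g_k\|>0$. By (3), $\delta_k\to0$, and then $\ell_k\to\infty$ by (7). In case (a), all large indices are restart indices by (12). Lemma 1 in case (a) or when $p=1$, Lemma 2 when $p=2$, and Lemma 3 with (7) in case (c) show that $\ell$ is eventually halved from each restart index to the next. This is a contradiction. Finally, $\|g_k\|^2\le2(f_k-\min f)$. ■

**Theorem 2.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimum value $f^*$, and let $\kappa=L/\mu\ge2$. Let the steps satisfy (3), and let the scaling be one of (4). Then*

$$f_k-f^*\le C(f_0-f^*)\exp(-ck/\Lambda),$$

*where $\Lambda=\kappa\log\kappa$ in cases (a) and (c) of Theorem 1, and $\Lambda=\kappa^2$ for every periodic restart.*

*Proof:* Let $\varepsilon_k=f_k-f^*$. We have $\|g_k\|^2\ge2\varepsilon_k/\kappa$ and $q_k\le\kappa$. By (9), $\|H_k\|\le3\kappa^3$ and $1\le\ell_k\|g_k\|\le3\kappa^{3/2}$.

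Call one iteration in case (a), or one period in case (c), a block. Suppose the sum of the $\delta_j$ over a block starting at $r$ is at most $c\|g_r\|^2$. Then $\ell\|g\|$ is at least halved over the block, by (12) and Lemma 1, or by Lemma 3. So among any $C\log\kappa$ consecutive blocks, one has a larger sum and multiplies $\varepsilon$ by at most $1-c/\kappa$. This proves the first assertion.

For a periodic restart and a restart index $r$, put $E_r=\kappa(\delta_r+\dots+\delta_{r+p})/\|g_r\|^2$. We claim that

$$q_{r+p}\le CE_rq_r. \tag{13}$$

If the hypothesis of Lemma 3 fails, then $E_rq_r\ge c\kappa\ge cq_{r+p}$. If it holds, then

$$q_{r+p}\le C\delta_{r+p}\ell_{r+p}^2\le C\kappa q_r\delta_{r+p}/\|g_r\|^2.$$

This proves (13). Multiply (13) over the first $m\ge\log_2\kappa$ restart indices and use $1\le q_k\le\kappa$. The arithmetic-geometric mean inequality gives $\sum E_r\ge cm$. By (3), $\varepsilon_{r+2p}\le\varepsilon_r\exp(-2\sigma_1E_r/\kappa^2)$. Multiplying these inequalities gives $\varepsilon_{(m+1)p}\le\varepsilon_0\exp(-cm/\kappa^2)$. Smaller $m$ are covered by the constant $C$. ■

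## 4. ORBITS WITH EXACT LINE SEARCHES

From now on $3\le p\le n$, and we no longer normalize $L$. An *orbit* is a sequence $(x_k,f_k,g_k,u_k,\delta_k)$ with $\delta_k>0$ and

$$x_{k+1}=x_k+\delta_ku_k,\quad f_{k+1}=f_k-\delta_k/2,\quad g_k^Tu_k=-1,\quad g_{k+1}^Tu_k=0,$$

in which every $u_k$, $k\ge1$, is a positive multiple of $-H_kg_k$. Here $H_k$ is given by (2), with period $p$ and spectral scaling. The first direction $u_0$ is not yet required to be a multiple of $-g_0$.

On an orbit $2D_{k+1,k}=\delta_k=b_k$. Hence the spectral and anticipative scalings coincide, and (3) holds whenever $\sigma_1\le1/2$. Moreover,

$$D_{ij}=\sum_{k=j}^{i-1}\delta_k\left(-g_j^Tu_k-\tfrac12\right)\ \ (i>j),\qquad D_{ij}=\sum_{k=i}^{j-1}\delta_k\left(g_j^Tu_k+\tfrac12\right)\ \ (i<j). \tag{14}$$

We use the following interpolation theorem ([16] for finite families, [2] for arbitrary ones). *If a family $(x_i,f_i,g_i)$ satisfies $D_{ij}\ge\|g_i-g_j\|^2/(2L)$ for all $i,j$, then some convex function on $R^n$ with $L$-Lipschitz gradient has these values and gradients.* Suppose that $0<\nu\le1$ and

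$$D_{ij}\ge c\left(\|g_i-g_j\|^2+\nu\|x_i-x_j\|^2\right)\quad\text{for all }i,j. \tag{15}$$

Subtracting $c\nu\|x\|^2/2$ from the data and applying the theorem, we obtain a strongly convex interpolant with condition number at most $C/\nu$.

For $z\ne0$ write $z^*=z/\|z\|^2$. The next lemma constructs one period from three vectors. It rests on the fact that the spectral restart matrix is a multiple of $M^TM$, where $M$ is a shear.

**Lemma 4.** *Let $g_0^Tu_0=-1$, $e=u_0/\ell_0$, $W\perp e$ and $M=I-We^T$. Write $\tilde g=Mg$ and $\tilde u=M^{-T}u$, so that*

$$g=\tilde g+(e^T\tilde g)W,\qquad u=\tilde u-(W^T\tilde u)e.$$

*Let $h_1=g_0+(e+W)/\ell_0$, $h_2$ and $h_3$ be nonzero, with*

$$h_1^Th_2=0,\qquad h_3^T(h_1^*+h_2^*)=0. \tag{16}$$

*Choose $z_2,\dots,z_{p-1}$ orthogonal to $h_1,h_2,h_3$, with $\|z_i\|^2=p-3$ and $z_i^Tz_j=-1$ for $i\ne j$. Then, for any positive $\delta_0,\dots,\delta_{p-1}$, one period of an orbit is given by*

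$$g_1=\tilde g_1=h_1,\qquad \tilde g_i=h_2+\|h_2\|z_i\quad(2\le i<p),\qquad \tilde g_p=h_3,$$

$$\tilde u_k=-\sum_{i=1}^k\tilde g_i^*\quad(1\le k<p),\qquad \tilde u_{p-1}=-h_1^*-h_2^*,\qquad \tilde u_p=-h_3^*+(1-h_2^Th_3^*)\tilde u_{p-1}.$$

*For $1\le j,k<p$, the product $g_j^Tu_k$ is $-1$ if $j\le k$ and $0$ if $j>k$. Also*

$$g_0^Tu_k=-1-\frac{e^T\tilde u_k}{\ell_0},\qquad g_p^Tu_k=-\frac{p-1-k}{p-2}\,h_3^Th_1^*,\qquad g_i^Tu_p=-1\quad(2\le i\le p). \tag{17}$$

*Proof:* The $z_i$ are the vertices of a regular simplex centered at the origin in dimension $p-3$. They exist because $n\ge p$, and their sum is zero. We have $y_0=(e+W)/\ell_0$, so $g_1^Tu_0=0$ and $My_0=e/\ell_0$. Further, $M=V_0+ee^T$ and $e^TV_0=0$. Hence

$$H_1=\theta_1(V_0^TV_0+ee^T)=\theta_1M^TM.$$

When $g_{k+1}^Tu_k=0$, formula (2) therefore becomes the Polak-Ribière recurrence

$$\tilde u_1=-\tilde g_1^*,\qquad \tilde u_{k+1}=-\tilde g_{k+1}^*+(1-\tilde g_k^T\tilde g_{k+1}^*)\tilde u_k\quad(1\le k<p).$$

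The vectors $\tilde g_1,\dots,\tilde g_{p-1}$ are mutually orthogonal, and $\sum_{i=2}^{p-1}\tilde g_i^*=h_2^*$. Together with (16), this gives the stated directions and the conditions $g_{k+1}^Tu_k=0$. The scalar products follow from $g^Tu=\tilde g^T\tilde u$. ■

The next lemma supplies the initial steepest descent step.

**Lemma 5.** *Consider an orbit with bounded $x_k,f_k,g_k$ and with $S=\|g_0\|\ell_0\ge5$. A rescaled and rigidly moved copy of it can be preceded by one period, so that the resulting orbit starts with a steepest descent direction. Every pair $i\ne j$ with $\min\{i,j\}<p$ then satisfies*

$$D_{ij}\ge1/3,\qquad \|g_i-g_j\|^2+\|x_i-x_j\|^2/S\le C.$$

*Proof:* Let $e,e_2,e_3$ be orthonormal and $\omega=2\sqrt S$. Apply Lemma 4 with all $\delta_k=1$, with $z_i\perp e,e_2,e_3$, and with

$$g_0=-e/\omega,\quad u_0=\omega e,\quad W=\omega e_2,\quad h_1=e_2,\quad h_2=e_3,\quad h_3=\lambda(e+\xi e_2-\xi e_3),$$

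where $\lambda>0$ and $0\le\xi\le1$. Then $g_p=\lambda(e+(\omega+\xi)e_2-\xi e_3)$, and as $\lambda\to0$,

$$\lambda u_p\to\frac{(2\xi\omega-1)e-2\xi e_2}{1+2\xi^2}.$$

The limit of $\|g_p\|\ell_p$ is $\sqrt{1+4S}<S$ at $\xi=0$, and is at least $\omega^2/3>S$ at $\xi=1$. So for every small $\lambda$ some $\xi$ gives $\|g_p\|\ell_p=S$.

Multiply the points and gradients of the given orbit by a number $\epsilon>0$, and its $f_k$ and $\delta_k$ by $\epsilon^2$, so that its first gradient has norm $\|g_p\|$. Its first pair $(g,u)$ then has the same Gram matrix as $(g_p,u_p)$. A rigid motion and a shift of the values attach it at index $p$.

As $\lambda\to0$, the whole attached orbit shrinks to $x_p$, its values tend to $f_p$, and its gradients tend to zero. By (14) and Lemma 4, $D_{ij}\to|i-j|/2$ for $0\le i,j\le p$. Finally, $\|g_k\|\le C$ and $\ell_k\le C\omega$ for $k<p$. ■

## 5. NONCONVERGENCE ON A CONVEX FUNCTION

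**Theorem 3.** *Let $3\le p\le n$. There are a convex function on $R^n$, with Lipschitz continuous gradient and bounded level sets, and a starting point with the following property. The method (2), with period $p$, spectral or anticipative scaling, and exact line searches, satisfies $\inf_k\|g_k\|>0$. Every line search has a unique minimizer, and it satisfies (3) if $\sigma_1\le1/2$.*

*Proof:* We construct an orbit that makes one step of length one in each period, alternately forward and backward. Fix a small $\rho>0$. The constants $C$ and the $O$-terms below do not depend on $\rho$.

*One period.* Suppose that $1/2\le\|g_0\|\le2$ and $\ell_0=\rho^2t^{-10}$, with $0<t\le\rho$. Let $e=u_0/\ell_0$. We can choose orthonormal $e_2,e_3\perp e$ so that, with $W=t^{-5}(e_2+t^3e_3)$,

$$h_1=Ge_2,\qquad G=\|g_0\|+O(t^3).$$

It suffices to choose them so that the projection of $g_0$ onto $e^\perp$ lies in their plane, with $e_3$-component $-t^{-2}/\ell_0$ and positive $e_2$-component. Take $z_i\perp e,e_2,e_3$ and

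$$h_2=G(t^5e-t^3e_3),\qquad h_3=Gt^5\left[(1+t^5)e-e_2+(t^2-t^3)e_3\right].$$

Then $h_3^Th_1^*=-t^5$ and $h_3^Th_2^*=t^5$, so (16) holds. Lemma 4 gives

$$g_i=G(e_2+t^5e)+\|h_2\|z_i\quad(2\le i<p),\qquad g_p=G\left[e_2+(t^5+t^{10})e+(t^3+t^7)e_3\right].$$

For $1\le k<p$ we have $\tilde u_k=O(t^{-3})$. Since $W^Th_1^*$ and $W^Th_2^*$ are $O(t^{-5})$, we have $u_k=O(t^{-5})$. In the last of these directions the $e$-components cancel:

$$u_{p-1}=G^{-1}\left(-e_2+\frac{e_3}{t^3+t^7}\right).$$

Also $h_2^Th_3^*=O(t)$, $\|h_3\|^2=2G^2t^{10}(1+O(t^4))$ and $M^Th_3=Ge+O(t^5)$. Hence

$$u_p=-\frac{1+O(t^4)}{2Gt^{10}}\,e+O(t^{-5}).$$

The next period therefore has parameters

$$e'=-e+O(t^5),\qquad t'\le2\rho^{1/5}t. \tag{18}$$

Choose $\delta_0=1/\ell_0$, $\delta_k=t^6$ for $1\le k\le p-2$, and $\delta_{p-1}=t^4$. Then $s_0=e$, and the other steps are $O(t)$. For $0\le k<p$ we have $y_k=O(t^3)$ and $\|y_k\|^2\le C\rho^{-2}\delta_k$.

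Start with $\|g_0\|=1$ and $t=\rho$. By (18), the total variation of the gradients is $O(\rho^3)$. So the construction continues indefinitely, with $1/2\le\|g_k\|\le2$. The long steps alternate, by (18), so the $x_k$ are bounded. So are the $f_k$.

*Interpolation within a period.* For $1\le j\le p$ we have $g_j^Tu_0\ge0$. For $1\le k<p$, (17) gives $g_p^Tu_k\ge0$ and $g_0^Tu_k=-1+O(t^5)$. With Lemma 4, this shows that every term in (14) is at least $\delta_k/3$ when $0\le i,j\le p$. Thus, for $0\le i<j\le p$,

$$\min\{D_{ij},D_{ji}\}\ge\tfrac13(\delta_i+\dots+\delta_{j-1})\ge c\rho^2\|g_i-g_j\|^2. \tag{19}$$

*Interpolation across periods.* Number any given period from $0$, and let $0\le i<p<j$. We show that $\min\{D_{ij},D_{ji}\}\ge t^4/6$, by induction on $j-i$ for all periods at once. We have the identities

$$D_{ij}=D_{ip}+D_{pj}+(g_p-g_j)^T(x_i-x_p),$$

$$D_{ji}=D_{jp}+D_{pi}+(g_p-g_i)^T(x_j-x_p).$$

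By (19) and induction, $D_{ip},D_{pi}\ge t^4/3$ and $D_{pj},D_{jp}\ge0$.

Split the last terms along $e$ and $e^\perp$, and let $P$ project onto $e^\perp$. By (18), $e^Tg_m=O(t^5)$ for all $m\ge0$, so the parts along $e$ are $O(t^5)$. For the other parts,

$$g_p-g_j=O(t'^3),\quad P(x_i-x_p)=O(t),\quad g_p-g_i=O(t^3),\quad P(x_j-x_p)=O(t'+t^5).$$

The last terms are therefore $O(t^5+t^3t')$, which is at most $t^4/6$ in absolute value for small $\rho$. This completes the induction. For these pairs, $\|g_i-g_j\|^2=O(t^6)$.

*The function.* Apply Lemma 5, with $S=\rho^{-8}$. The resulting orbit is bounded and satisfies $D_{ij}\ge c'\|g_i-g_j\|^2$ for some $c'>0$. For each $k$, the number $m_k=\inf_{j\ne k}\min\{D_{jk},D_{kj}\}$ is positive.

At the points $x_k+v$, $\|v\|\le r_k$, prescribe the value $f_k+g_k^Tv+\|v\|^2/2$ and the gradient $g_k+v$. For two points attached to different indices $i,j$, the quantity $D$ differs from $D_{ij}$ by at most a fixed multiple of $r_i+r_j$. The gradient difference changes by at most $r_i+r_j$. If $r_k$ is a sufficiently small multiple of $\min\{1,m_k\}$, the interpolation inequality holds for the enlarged family, with a smaller constant.

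Take a convex interpolant, and add the squared distance to a ball containing all the prescribed points. The sum has Lipschitz continuous gradient and bounded level sets. It is strictly convex near every $x_{k+1}$, so $x_{k+1}$ is the unique minimizer on the line $x_k+Ru_k$. The method therefore follows the orbit, whose gradients are bounded away from zero. ■

## 6. THE WORST-CASE RATE FOR STRONGLY CONVEX FUNCTIONS

**Theorem 4.** *Let $p\ge3$ and $n\ge\max\{p,13\}$. For every sufficiently large $\kappa$ there are a strongly convex function on $R^n$, with condition number at most $\kappa$, and a starting point with the following property. The method (2), with period $p$, spectral or anticipative scaling, and exact line searches, satisfies*

$$\lim_{k\to\infty}(f_k-f^*)^{1/k}\ge1-C/\kappa^2.$$

*The steps satisfy (3) if $\sigma_1\le1/2$. In that case the order $\kappa^2$ in Theorem 2 cannot be improved.*

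*Proof:* We construct an orbit that repeats after each period, up to a rotation and a very slight contraction. There are two small parameters: $K$ is chosen first and $t$ second. The constants in steps 1-4 are uniform in $0<K\le1$.

*1. The symmetry.* Write $R^n=\mathbb C^6\oplus Re_*\oplus R^{n-13}$, where $e_*$ is a unit vector. Let $\beta\in\mathbb C^6$ have equal components and $\|\beta\|^2=1/2$. Let $\Omega$ multiply the components by $\mathrm i\omega_02^{j/6}$, $j=0,\dots,5$, where $\omega_0>0$ is chosen so that $\|\Omega\beta\|=1$.

The numbers $2^{j/6}$ form a basis of a real number field of degree six. By Perron's theorem [13, Chapter II, §4],

$$\max_{1\le j\le5}\operatorname{dist}(m2^{j/6},\mathbb Z)\ge cm^{-1/5}\quad\text{for all integers }m\ge1.$$

Apply this to the integer nearest to $\sigma\omega_0/2\pi$; when that integer is zero, use the component $j=0$. We get

$$\|(\exp(\sigma\Omega)-I)\beta\|\ge c\min\{\sigma,\sigma^{-1/5}\}\qquad(\sigma>0). \tag{20}$$

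Put

$$\rho=1-t^4,\qquad T=\rho\left(\exp(t\Omega)\oplus1\oplus(-I)\right),\qquad g_0=\beta+e_*/\sqrt2.$$

Let $v_1=\Omega\beta$ and write $\Omega^2\beta=-g_0+\gamma v_3$, with $\gamma>0$ and $\|v_3\|=1$. Then $v_1,g_0,v_3$ are orthonormal and $e_*^Tv_3=1/(\sqrt2\gamma)$. Also $\gamma\ge1$, because $1\le\|\beta\|\,\|\Omega^2\beta\|$. Define

$$\xi_0=2\gamma,\qquad \chi=\frac{\xi_0}{2+\xi_0^2},\qquad \ell_0=\frac{\chi}{t^2},$$

$$e=\sqrt{1-\ell_0^{-2}-K^2t^2}\;v_1-g_0/\ell_0-Ktv_3,\qquad u_0=\ell_0e.$$

We want a period that ends with $g_p=Tg_0$ and $u_p=Tu_0/\rho^2$.

*2. The period.* Let $P$ project onto $e^\perp$. Let $e_2=g_0+O(t^2)$ and $e_3=v_3+O(t)$ be obtained by orthonormalizing $g_0,v_3$ against $e$. The desired end data satisfy

$$a:=e^Tg_p=t+O(t^2),\qquad Pg_p=e_2+O(t^2),\qquad Pu_p=\frac\chi t(-e_2+\gamma e_3)+O(1).$$

For $|\xi-\xi_0|\le1$ put

$$h_3=a(e+\xi e_2+e_3),\qquad W=(g_p-h_3)/a.$$

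Then $W\perp e$, $Mg_p=h_3$, $W=e_2/t+O(1)$ and $h_1=(1+t/\chi)e_2+O(t^2)$. Let $w=M^{-T}u_p+h_3^*$. Since $g_p^Tu_p=-1$, we have $h_3^Tw=0$. With $N=2+\xi^2$,

$$tPw=(\xi/N-\chi)e_2+(\chi\gamma+1/N)e_3+O(t),$$

$$\varphi(\xi):=-h_1^Tw=(\chi-\xi/N)/t+O(1).$$

The function $\xi/(2+\xi^2)$ equals $\chi$ at $\xi_0\ge2$ and has negative derivative there. So within $Ct$ of $\xi_0$ there is an interval on which $1/2\le\varphi\le2$, with the values $1/2$ and $2$ at its ends. Since $\chi\gamma+1/(2+\xi_0^2)=1/2$ and $h_3^Tw=0$, on this interval

$$w=(e_3-e)/(2t)+O(1).$$

Define $h_2$ by $h_2^*=-w/\varphi-h_1^*$. Then (16) holds, $h_2=\varphi t(e-e_3)+O(t^2)$, and $h_2^Th_3^*=O(t)$. Lemma 4 produces the last direction

$$\tilde u_p=-h_3^*+(1-h_2^Th_3^*)\,w/\varphi.$$

This is the desired direction if $\varphi=1-h_2^Th_3^*$. By the intermediate value theorem, this equation has a solution $\xi$ in the interval. Fix it, so that $\varphi=1+O(t)$.

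The $z_i$ are orthogonal to $h_1,h_2,h_3$, which gives $e^Tz_i=O(t)$. Therefore

$$g_i=g_0+O(t)\quad(0\le i\le p),\qquad e^Tg_i=\begin{cases}O(t^2),&i=0,1,\\ t+O(t^2),&2\le i\le p.\end{cases} \tag{21}$$

For $1\le k<p$ we have $\tilde u_k=O(1/t)$, $h_1^T\tilde u_k=-1$ and $W=h_1/t+O(1)$. Hence $u_k=O(1/t)$. Since $e_*^Te=O(t)$, we also obtain $e_*^Tu_{p-1}=1/(2\sqrt2\gamma t)+O(1)$.

*3. The orbit.* Take $\delta_0=1/\ell_0$, $\delta_k=K^2t^2$ for $1\le k\le p-2$, and $\delta_{p-1}=\tau t^2$. Let $\Sigma=\sum_{k<p}s_k=e+O(t)$ and $\Delta=\frac12\sum_{k<p}\delta_k$, which is of exact order $t^2$. Then

$$\frac{e_*^T\Sigma}{t}=\frac{\tau/2-K}{\sqrt2\gamma}+O(K^2)+O(t).$$

For small $K$ and $t$, some $\tau\in[K,3K]$ gives $e_*^T\Sigma=-\sqrt2\Delta$. Fix it, and put

$$x_0=(T-I)^{-1}\Sigma,\qquad f_0=\Delta/(1-\rho^2).$$

Then $x_p=Tx_0$ and $f_p=\rho^2f_0$. The period extends to an orbit with

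$$x_{k+p}=Tx_k,\qquad g_{k+p}=Tg_k,\qquad f_{k+p}=\rho^2f_k. \tag{22}$$

We prove (15) with $\nu=t^2$. By (22), it is enough to bound $D_{ij}$ and $D_{ji}$ for $0\le j<p$ and $i=mp+i'>j$, where $0\le i'<p$.

*4. Distant pairs.* The $\mathbb C^6$-component of $x_0$ is $\beta/t+O(1)$, its $e_*$-component is $\sqrt2\Delta/t^4$, and its remaining component is $O(t)$. Let $A$ equal $tI$ on $e_*^\perp$ and $t^4/(2\Delta)$ on $e_*$. Then $A$ commutes with $T$, and $ct^2I\preceq A\preceq tI$.

Put $Q(x)=x^TAx/2$ and $\psi_k=f_k-Q(x_k)$. From the components of $x_0$ and from (21),

$$g_k-Ax_k=O(t)\quad(k\ge0),\qquad \psi_0=O(1/t),\qquad \psi_k-\psi_0=O(t)\quad(k<p).$$

Let $X=x_i-x_j=(T^m-I)x_0+O(1)$. Its $e_*$-component shows that $1-\rho^m\le Ct^2(1+\|X\|)$. Hence $|\psi_i-\psi_j|\le Ct(1+\|X\|)$, and for some constant $C_1$,

$$\min\{D_{ij},D_{ji}\}\ge Q(X)-C_1t(1+\|X\|).$$

We claim that there is a constant $m_0$ such that

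$$Q(X)\ge2C_1t(1+\|X\|)\qquad(m\ge m_0). \tag{23}$$

If $\|X\|\ge C_2/t$, with $C_2$ large, this follows from $A\succeq ct^2I$. Otherwise $1-\rho^m\le Ct$, so $m\le Ct^{-3}$. By (20), the $\mathbb C^6$-component $X'$ of $X$ satisfies

$$\|X'\|\ge ct^{-1}\min\{mt,(mt)^{-1/5}\}-C.$$

If $mt\le1$, then $\|X'\|\ge cm-C$ and $\|X\|\le Cm$, which gives (23) for large $m_0$. If $mt>1$, then $\|X'\|\ge ct^{-3/5}$. So $Q(X)\ge ct^{-1/5}$, while the right side of (23) is bounded. This proves the claim.

By (23), $\min\{D_{ij},D_{ji}\}\ge Q(X)/2$ and $Q(X)\ge ct$. Since $\|g_i-g_j\|^2\le2\|AX\|^2+Ct^2$, inequality (15) follows for these pairs.

*5. Nearby pairs.* Now let $i\neq j$ be any indices below $m_0p$. Their gradients differ by $O(t)$ and their points by $O(1)$. So it suffices to show $D_{ij}\ge ct^2$. Call step $k$ *long* if $p$ divides $k$, and *short* otherwise.

If the sum (14) contains no long step, each of its terms is at least $\delta_k/3$. This follows from Lemma 4 and $h_3^Th_1^*=O(t)$. Hence $D_{ij}\ge K^2t^2/4$.

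Otherwise, note that $|g_j^Tu_k|\le1+\|g_j-g_k\|\ell_k\le C$ for a short step. So the short steps contribute $O(Kt^2)$ in total. Define $m'$ by $(m'-1)p+2\le j\le m'p+1$. For bounded integers $l$ we have $T^le=e+lt\Omega^2\beta+O(t^2)$. Together with (21) and (22), this gives

$$g_j^Ts_{lp}=(m'-l)t+O(t^2).$$

A long step $lp$ occurring in (14) has $l\ge m'$ if $i>j$, and $l\le m'$ if $i<j$. If $l\ne m'$, it therefore contributes $|l-m'|t+O(t^2)$. If $l=m'$, then $g_j^Tu_{lp}$ is $-1$ for $j\le lp$, by (17), and $0$ for $j=lp+1$. In this case the step contributes exactly $\delta_{lp}/2$.

Every long step thus contributes at least $t^2/(3\chi)$. Fixing $K$ small enough, we get $D_{ij}\ge ct^2$ for all small $t$.

*6. The function.* Lemma 5, with $S=\chi/t^2$, supplies the initial period and preserves (15) with $\nu=t^2$. Interpolation gives a strongly convex function with condition number at most $C_3/t^2$. Line minimizers are unique, so the method follows the orbit. The gradients tend to zero, and by (22) the error $f_k-f^*$ is multiplied by $\rho^2$ in every period after the first. Hence

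$$\lim_{k\to\infty}(f_k-f^*)^{1/k}=\rho^{2/p}\ge1-t^4.$$

Take $t^2=C_3/\kappa$. ■

## 7. CONCLUSION

In SCALCG the choice of scaling and the choice of restart rule cannot be made independently. On convex functions with Lipschitz continuous gradient and bounded level sets, Shanno's scaling converges with every period, and the spectral and anticipative scalings converge with either restart test. With these two scalings and a period $p\le n$, convergence for all Wolfe steps with $\sigma_1\le1/2$ holds exactly when $p\le2$. In particular, the standard restart every $n$ iterations can fail for every $n\ge3$.

The examples do not affect the SCALCG code, which uses Powell's test. They show what the test provides. By (12), a step that passes it has made progress of the same order as the guaranteed decrease of a gradient step. For fixed $p\ge3$ and $n\ge\max\{p,13\}$, this is worth a factor of order at least $\kappa/\log\kappa$ in the worst case.

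Our constants depend on $p$, the lower bound of Theorem 4 is asymptotic in $k$, and the examples are not claimed to be twice differentiable. We have not determined the exact rate for $p=2$, or for dimensions below $\max\{p,13\}$.
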